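# One More Estimation Error Replaces Normalization in Continuous-Time Gradient Adaptive State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient schemes for adaptive state tracking of a matched single-input plant $\dot x=Ax+bu$, $x\in R^n$, are driven by $n$ estimation errors and are normalized to keep the parameter estimates slow. This paper asks whether such errors can guarantee stability on their own. For disturbance-free continuous-time plants whose input gain has a known sign and lower bound, we show that they can, once there are as many suitably filtered errors as unknown parameters. The closed-loop state then obeys a linear bound in the errors, however fast the estimates move within a compact set that respects the gain information. Consequently, one additional error makes the unnormalized direct and indirect schemes, with gain projection, globally stable with asymptotic tracking and without excitation. The count cannot be lowered in general: for every even $n\ge4$, there is a system whose unnormalized indirect scheme with $n$ errors diverges from rest under a vanishing reference input. The indirect design is extended to multi-input plants with a diagonal gain matrix, and to output feedback control of minimum phase plants of known order and arbitrary known relative degree.

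## 1 Introduction

A certainty equivalence adaptive controller uses its current parameter estimates as if they were correct. Its stability analysis usually rests on two properties of the adaptive law. The first is that the estimation error is small, which is enough for frozen estimates, by detectability [6], [11]. The second is that the estimates vary slowly, which carries the frozen analysis over to the adaptive system [7].

Gradient laws obtain the second property from normalization. Whether it can be omitted is an old question for the scalar-error scheme of Monopoli [13], and a counterexample based on a high-gain limit is reported in [2]. High-order tuners [12] avoid normalization by adding nonlinear damping and feeding parameter derivatives into the control. Their tracking error can be reduced by raising the adaptation gain, although the control peak may grow with it [15].

Tao [16] developed gradient schemes for state tracking with a distinctive feature: $n$ estimation errors, one for each state component, share a common parameter error. This suggests a question. *Can enough errors of this kind make the second property unnecessary, and are the $n$ errors of [16] enough?*

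Generating several errors by filtering goes back to Lion [9] and, with regressor-dependent filters, to Kreisselmeier [8]. It is also the first step of dynamic regressor extension and mixing [1]. That literature is mainly concerned with parameter convergence [4], [14], and [14, Remark 1] notes that no quantitative advantage had been established for the extension by time-invariant filters alone. We are not aware of a result that relates the number of such filters to closed-loop stability under arbitrarily fast adaptation.

In this paper, we answer the question for matched, disturbance-free, continuous-time plants, with the gain estimate kept of the correct sign and away from zero.

- With as many errors as unknown parameters, bounded estimates need no restriction on their speed (Theorem 3.2).
- Normalization can therefore be removed from the schemes of [16] by adding one error. No addition is needed if the input gain is known (Theorems 3.1 and 3.3).
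- If the gain is unknown, the $n$ errors are not enough for the indirect scheme, for suitable systems of every even order $n\ge4$ (Theorem 4.1).

Section 2 states the problem and recalls the normalized design. Section 3 develops the designs without normalization, and shows by an example that the speed-free bound fails in discrete time. Section 4 constructs the divergent systems. Section 5 treats multi-input and output feedback systems.

## 2 Adaptive State Tracking Control

This section fixes the problem and the scheme to be modified.

### 2.1 Problem Formulation

The plant and the reference model are

$$\dot x=Ax+bu,\qquad \dot x_m=A_mx_m+b_mr,\qquad x,x_m\in R^n,\quad u,r\in R. \tag{2.1}$$

Here $A$ and $b$ are unknown, $x$ is measured, $A_m$ is stable, and $r$ is bounded and piecewise continuous. All signals are to remain bounded, and $e=x-x_m$ is to converge to zero.

**Assumption (A1)**: $(A_m,b_m)$ is controllable, and $A+bk_1^{*T}=A_m$, $bk_2^*=b_m$ for some $k_1^*\in R^n$ and $k_2^*\neq0$.

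**Assumption (A2)**: The sign of $\theta_2^*=1/k_2^*$ and a bound $0<\theta_2^a\le|\theta_2^*|$ are known.

We write $w(s)[v]$ for the zero-state response of a filter $w(s)$ to $v$. Solutions are absolutely continuous and satisfy their equations almost everywhere (a.e.).

### 2.2 Normalized Gradient Design

With $\theta_1^*=k_1^*/k_2^*$, $\theta^*=[\theta_1^{*T},\theta_2^*]^T$ and $\omega=[-x^T,u]^T$, the plant is

$$\dot x=A_mx+b_m\nu,\qquad \nu=\theta^{*T}\omega. \tag{2.2}$$

**Control law**. For an estimate $\theta=[\theta_1^T,\theta_2]^T$ with error $\tilde\theta=\theta-\theta^*$, the indirect control law is

$$u=(\theta_1^Tx+r)/\theta_2,\quad\text{that is,}\quad\theta^T\omega=r. \tag{2.3}$$

**Error model**. Let $[w_1(s),\dots,w_n(s)]^T=(sI-A_m)^{-1}b_m$, and define

$$\zeta_i=w_i(s)[\omega],\qquad\epsilon_i=\theta^T\zeta_i-x_i=\tilde\theta^T\zeta_i+d_i. \tag{2.4}$$

These are the errors of [16], with its state estimator started at zero. The terms $d_i$ are exponentially decaying free responses determined by $x(0)$. As $x(0)$ is measured, they may also be subtracted, which gives $d=0$.

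**Adaptive law**. For $\Gamma=\mathrm{diag}\{\Gamma_1,\gamma_2\}=\Gamma^T>0$, the law is

$$\dot\theta=-\frac{\Gamma\sum_{i\in I}\epsilon_i\zeta_i}{m^2}+f_\theta,\qquad \mathrm{sign}[\theta_2^*]\theta_2(0)\ge\theta_2^a. \tag{2.5}$$

In [16], $I=\{1,\dots,n\}$ and $m^2=1+\sum_{i=1}^n|\zeta_i|^2$. The projection signal $f_\theta$ stops $\theta_2$ when it would leave the set $\mathrm{sign}[\theta_2^*]\theta_2\ge\theta_2^a$, and is zero otherwise. It satisfies $\tilde\theta^T\Gamma^{-1}f_\theta\le0$ and does not increase $|\dot\theta|$.

## 3 Adaptive Control Designs Without Normalization

We first present the indirect scheme, then prove a stability theorem for arbitrary estimates, and finally apply it to the direct scheme.

### 3.1 Indirect Adaptive Control Design

**Additional error**. Choose $\lambda>0$ such that $-\lambda$ is not an eigenvalue of $A_m$, and a vector $g$ with $g^Tb_m=1$. Introduce

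$$w_0(s)=\frac1{s+\lambda},\qquad x_0=g^Tx-w_0(s)[g^T(A_m+\lambda I)x].$$

Since $\nu=g^T(\dot x-A_mx)$, we have $x_0=w_0(s)[\nu]+e^{-\lambda t}g^Tx(0)$. Thus (2.4) also defines a measurable error for $i=0$.

**Adaptive law**. We use (2.5) with $I=\{0,1,\dots,n\}$ and $m=1$:

$$\dot\theta=-\Gamma\sum_{i=0}^n\epsilon_i\zeta_i+f_\theta. \tag{3.1}$$

For $V=\tilde\theta^T\Gamma^{-1}\tilde\theta$, we obtain

$$\dot V\le-2(\epsilon-d)^T\epsilon\le-|\epsilon-d|^2+|d|^2. \tag{3.2}$$

Hence $\theta$ is bounded on the interval of existence. The other states obey linear equations with bounded coefficients and cannot escape in finite time. This gives:

**Lemma 3.1.** *The solutions exist for all $t\ge0$, $\theta$ is bounded, and $\epsilon_i,\ \tilde\theta^T\zeta_i\in L^2$ for $i=0,\dots,n$.*

The usual property $\dot\theta\in L^2$ is missing, because $\zeta_i$ is not yet known to be bounded. Nevertheless, we have:

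**Theorem 3.1.** *Under (A1)–(A2), the controller (2.3) with the law (3.1) has the following properties.*

*(i) For every gain $\Gamma$ and initial estimate as in (2.5), and all $x(0)$, $x_m(0)$, all signals are bounded, $e\in L^2$ and $e(t)\to0$.*

*(ii) Let $d=0$ and $\Gamma=\gamma\Gamma_0$, with fixed initial conditions. Then $x$ and $u$ are bounded uniformly in $\gamma\ge1$. If $r$ is uniformly continuous, then*

$$\lim_{\gamma\to\infty}\ \sup_{t\ge0}|e(t)-e^{A_mt}e(0)|=0.$$

*This limit also holds for inputs $r_\gamma$ that converge uniformly to such an $r$.*

*(iii) If $\theta_2^*$ is known and $\theta_2$ is held at that value, then (i) and (ii) hold without the error $\epsilon_0$.*

### 3.2 Stability Analysis

We work with a model that also covers Section 5. For $u,r\in R^M$, let

$$\dot X=A_cX+B_c\nu,\qquad\nu=\Theta^{*T}\omega,\qquad\omega=\begin{bmatrix}-CX\\u\end{bmatrix},\qquad\Theta^T(t)\omega=r. \tag{3.3}$$

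Here $A_c$ is stable, $\Theta^T=[\Theta_1^T,\Theta_2]$, and the corresponding block $\Theta_2^*\in R^{M\times M}$ of $\Theta^{*T}$ is nonsingular. For a monic stable polynomial $\Lambda$ of degree $N\ge p$, and $\tilde\Theta=\Theta-\Theta^*$, define

$$\Lambda(d/dt)\psi=\omega,\qquad E=\tilde\Theta^T[\psi,\dot\psi,\dots,\psi^{(p-1)}]. \tag{3.4}$$

The full state is $\chi=(X,\psi,\dots,\psi^{(N-1)})$, and its initial value is arbitrary.

**Definition 3.1.** A compact set $\Omega$ of estimates is *$p$-admissible* if:

(a) for each $l$, the $l$th columns of the matrices $\Theta-\Theta^*$, $\Theta\in\Omega$, lie in a subspace $S_l$ of dimension at most $p$;

(b) $\Theta_2$ is nonsingular on $\Omega$, and the convex hull of $\{\Theta_2^{-1}:\Theta\in\Omega\}$ contains no singular matrix.

For $M=1$, condition (b) says that $\theta_2$ is nonzero and has a fixed sign.

**Theorem 3.2.** *Let $\Omega$ be $p$-admissible. There are $c,\delta>0$ such that, for every measurable $\Theta(t)\in\Omega$ and locally integrable $r$, every solution of (3.3)–(3.4) satisfies*

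$$|\chi(t)|\le ce^{-\delta t}|\chi(0)|+c\int_0^te^{-\delta(t-\tau)}\big(|E(\tau)|+|r(\tau)|\big)d\tau. \tag{3.5}$$

The estimates may thus jump or chatter at any rate. The proof uses two lemmas. The first is an almost-everywhere form of the classical Wronskian argument of Peano and Bôcher [3].

**Lemma 3.2.** *Let $f$ take values in a space of dimension at most $p$, and let $f,\dots,f^{(N-1)}$ be absolutely continuous, where $N\ge p$. Then, for a.e. $t$, all of $f(t),\dots,f^{(N)}(t)$ lie in the span of $f(t),\dots,f^{(p-1)}(t)$.*

**Proof**: For $0\le j\le p$, let $T_j$ be the set of times at which $f,\dots,f^{(j-1)}$ are independent and $f^{(j)}$ is in their span. These sets cover almost all times. Fix $j$ and form the exterior products

$$U=f\wedge\dots\wedge f^{(j-1)},\qquad U_i=U\wedge f^{(i)},$$

with $U=1$ if $j=0$. On $T_j$ we have $U\ne0$ and $U_j=0$. Also, $\dot U$ is a.e. a scalar multiple of $U$ there, since differentiation only replaces the factor $f^{(j-1)}$ by $f^{(j)}$.

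Suppose that $U_i=0$ a.e. on $T_j$, where $j\le i<N$. An absolutely continuous function has zero derivative a.e. on its zero set. Hence, a.e. on $T_j$,

$$0=\dot U_i=\dot U\wedge f^{(i)}+U_{i+1}=U_{i+1}.$$

By induction, $f^{(j)},\dots,f^{(N)}$ lie in the span of $f,\dots,f^{(j-1)}$ a.e. on $T_j$. $\nabla$

**Lemma 3.3.** *Let $\Omega$ be $p$-admissible. Consider a sequence of solutions on $[0,1]$ with measurable $\Theta_k(t)\in\Omega$ and bounded $\chi_k(0)$. If $r_k\to r$ and $E_k\to0$ in $L^1$, then $\nu_k-r_k\to0$ in $L^1$.*

**Proof**: It suffices to show that every subsequence has a further subsequence with this property. The control law gives $|u_k|\le c(|\chi_k|+|r_k|)$. By Gronwall's inequality the $\chi_k$ are uniformly bounded, so $u_k$ and $\dot\chi_k$ are uniformly integrable. Passing to a subsequence, we may assume that:

- $\chi_k\to\chi$ uniformly, and $u_k\to u$ weakly in $L^1$;
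- $E_k\to0$ a.e.;
- $K_k=\Theta_{2,k}^{-1}\to K$ weak-star in $L^\infty$.

The matrix $K(t)$ lies a.e. in the compact convex hull in (b), so it is nonsingular. Form $\omega$ and $\nu$ from $X$ and $u$. By linearity, $\Lambda(d/dt)\psi=\omega$.

Let $\Pi_l$ be the orthogonal projection onto $S_l$. By Lemma 3.2 applied to $\Pi_l\psi$, for a.e. $t$ the vector $\Pi_l\omega(t)$ is a linear combination of $\Pi_l\psi^{(i)}(t)$, $i<p$. The coefficients do not depend on $k$. For $i<p$, we also have $\tilde\Theta_k^T\psi^{(i)}\to0$ a.e., because $E_k\to0$ and $\chi_k\to\chi$. It follows, column by column, that $\tilde\Theta_k^T\omega\to0$ a.e., and then in $L^1$ by dominated convergence.

With $o(1)$ denoting terms that vanish in $L^1$, the control law now reads

$$r_k=\Theta_k^T\omega_k=\nu+\Theta_{2,k}(u_k-u)+o(1).$$

Therefore

$$u_k-u=K_k(r-\nu)+o(1). \tag{3.6}$$

Taking weak limits gives $K(r-\nu)=0$, so $\nu=r$ a.e. Then (3.6) shows that $u_k\to u$ strongly in $L^1$. Hence $\nu_k\to\nu=r$ in $L^1$. $\nabla$

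**Proof of Theorem 3.2**: For each $\varepsilon>0$ there is $c_\varepsilon$ such that all solutions satisfy

$$\int_0^1|\nu|\le\varepsilon|\chi(0)|+c_\varepsilon\int_0^1(|E|+|r|). \tag{3.7}$$

Otherwise, since the equations are linear in $(\chi,r)$ for a given $\Theta(\cdot)$, we could scale a sequence of solutions to obtain

$$1=\int_0^1|\nu_k|>\varepsilon|\chi_k(0)|+k\int_0^1(|E_k|+|r_k|).$$

This contradicts Lemma 3.3.

Substituting $u=\Theta_2^{*-1}(\nu+\Theta_1^{*T}CX)$ gives $\dot\chi=\bar A\chi+\bar B\nu$. The matrix $\bar A$ is block triangular, with diagonal blocks $A_c$ and companion matrices of $\Lambda$, so it is stable. Choose a norm $|\cdot|_*$ in which $e^{\bar A}$ is a strict contraction. For small $\varepsilon$, variation of constants and (3.7) give

$$|\chi(k+1)|_*\le e^{-\delta}|\chi(k)|_*+c\int_k^{k+1}(|E|+|r|)$$

for some $\delta>0$. Iteration gives (3.5) at integer times, and Gronwall's inequality gives it between them. $\nabla$

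Once boundedness is known, we can use the swapping lemma [7] in the following form: if $w(s)$ is stable and strictly proper, $\omega$ is bounded and $\dot\theta\in L^2$, then

$$\theta^Tw(s)[\omega]-w(s)[\theta^T\omega]\in L^2. \tag{3.8}$$

**Proof of Theorem 3.1**: Take $X=x$, $p=N=n+1$ and $\Lambda=(s+\lambda)\det(sI-A_m)$. By controllability and the choice of $\lambda$, the filters $w_0,\dots,w_n$ form a basis of the span of $s^i/\Lambda$, $0\le i\le n$. For $\psi=\Lambda^{-1}(s)[\omega]$, the signal $E$ is thus a constant invertible transformation of $\epsilon-d$.

(i) By Lemma 3.1, $E\in L^2$ and $\theta$ stays in a $p$-admissible set. Theorem 3.2 shows that $x$ and $\zeta_i$ are bounded, and so is $u$. Now (3.1) gives $\dot\theta\in L^2$. Up to a decaying term, $e_i=-w_i(s)[\tilde\theta^T\omega]$, so (3.8) and Lemma 3.1 give $e\in L^2$. Since $\dot e$ is bounded, $e\to0$.

(ii) By (3.2), $\tilde\theta^T\Gamma_0^{-1}\tilde\theta$ is nonincreasing and $\int_0^\infty|E|^2\le c/\gamma$. One set $\Omega$ therefore serves for all $\gamma$, and (3.5) gives the uniform bounds.

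Take any $\gamma_k\to\infty$ and $t_k\ge0$, and shift the intervals $[t_k,t_k+1]$ to $[0,1]$. The shifted reference inputs have a uniformly convergent subsequence, to which Lemma 3.3 applies. Hence $\sup_t\int_t^{t+1}|\nu-r|\to0$ as $\gamma\to\infty$. The limit follows from $\dot e=A_me+b_m(\nu-r)$.

(iii) Now $\tilde\theta$ lies in an $n$-dimensional subspace. The same proof applies with $p=N=n$ and $\Lambda=\det(sI-A_m)$. $\nabla$

### 3.3 Direct Adaptive Control Design

Let $u=k^T\omega_r$, where $k=[k_1^T,k_2]^T$ and $\omega_r=[x^T,r]^T$. Let $\rho$ estimate $\rho^*=\theta_2^*$. With $e_0=x_0-w_0(s)[r]$, define for $i=0,\dots,n$

$$\bar\zeta_i=w_i(s)[\omega_r],\qquad\xi_i=k^T\bar\zeta_i-w_i(s)[u],\qquad\epsilon_i=e_i+\rho\xi_i.$$

**Adaptive laws**. For $\Gamma=\Gamma^T>0$ and $\gamma>0$, we take

$$\dot k=-\mathrm{sign}[\rho^*]\Gamma\sum_{i=0}^n\epsilon_i\bar\zeta_i,\qquad\dot\rho=-\gamma\sum_{i=0}^n\epsilon_i\xi_i+f_\rho. \tag{3.9}$$

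Here $\rho$ is initialized and projected in the same way as $\theta_2$. This projection is an addition to the direct design of [16].

**Theorem 3.3.** *Under (A1)–(A2), the direct scheme (3.9) keeps all signals bounded and ensures $e\in L^2$ and $e(t)\to0$.*

**Proof**: Since $\nu-r=\rho^*\tilde k^T\omega_r$, we have $\epsilon_i=\rho^*\tilde k^T\bar\zeta_i+\tilde\rho\xi_i+d_i$, with decaying free responses $d_i$. The function $V=|\rho^*|\tilde k^T\Gamma^{-1}\tilde k+\tilde\rho^2/\gamma$ satisfies (3.2). Thus solutions are global, $k$ and $\rho$ are bounded, and $\epsilon\in L^2$.

Put $\theta=[\rho k_1^T,\rho]^T$. Substitution gives

$$\theta^T\omega=\rho k_2r,\qquad\tilde\theta^T\zeta_i=d_i-\epsilon_i+(\rho k_2-1)\,w_i(s)[r].$$

Theorem 3.2 applies with the bounded input $\rho k_2r$, and $E$ is the sum of an $L^2$ signal and a bounded signal. Hence all signals are bounded. Then $\dot k\in L^2$, and $\xi_i\in L^2$ by (3.8). So $e\in L^2$, and $e\to0$ because $\dot e$ is bounded. $\nabla$

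**Remark 3.1.** Theorem 3.2 fails in discrete time, even for a known gain. Take $k_2=k_2^*=\rho=1$, $r=0$, $x(t)=[y(t),y(t+1)]^T$, and the closed loop

$$y(t+2)-y(t+1)+\tfrac34y(t)=\tilde k_1^T(t)x(t).$$

Let $\tilde k_1(t)=[20,-13]^T/8$ when $3$ divides $t$, and $\tilde k_1(t)=0$ otherwise. One solution begins with $11,2,18$ and satisfies $y(t+3)=\frac32y(t)$.

Up to a decaying term, $(z^2-z+\frac34)^{-1}[y]$ is the sequence $v$ that begins with $\frac4{97}(169,260,400)$ and satisfies $v(t+3)=\frac32v(t)$. For $i=1,2$ and all $t$, we have $[v(t+i-1),v(t+i)]\tilde k_1(t)=0$. Both estimation errors therefore decay exponentially while $x$ diverges. The increment property in [16, Lemma 3.1] cannot be dropped from the discrete-time analysis. $\square$

## 4 Limitation of Designs With $n$ Errors

We now show that the additional error is needed when the input gain is unknown.

**Theorem 4.1.** *For every even $n\ge4$, there are a plant, a reference model and a bound $\theta_2^a$ satisfying (A1)–(A2), and a gain $\Gamma$, for which the scheme (2.3)–(2.5) with $I=\{1,\dots,n\}$ behaves as follows. The plant, the model and the filters start at rest.*

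*(i) With $m=1$, there are an initial estimate and a continuous, exponentially decaying $r$ for which $|x(t)|\to\infty$ exponentially.*

*(ii) With $m^2=1+\sum_{i=1}^n|\zeta_i|^2$ and gain $\gamma\Gamma$, there are a fixed initial estimate and inputs $r_\gamma$ for which $\sup_t|e(t)|\to\infty$ as $\gamma\to\infty$. These inputs converge uniformly to a continuous function of compact support.*

Part (ii) concerns the normalized scheme of [16] itself. For the same inputs, the peak error under (3.1) tends to zero by Theorem 3.1(ii).

### 4.1 A Growing Motion With Zero Estimation Errors

**Plant parametrization**. Let $P$ be a monic stable polynomial of degree $n$. Take $(A_m,b_m)$ in controllable canonical form, so that $w_i=s^{i-1}/P$.

Let $Q$ be a positive definite quadratic form on the real polynomials of degree at most $n$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $a$ be the monic polynomial of degree $n$ orthogonal to all polynomials of lower degree. With $D=d/dt$, the plant is

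$$a(D)y=u,\qquad x=[y,\dots,y^{(n-1)}]^T.$$

It satisfies (A1) with $\theta_2^*=1$. Identify $\tilde\theta$ with the polynomial

$$h(s)=\tilde\theta_2a(s)-[1,s,\dots,s^{n-1}]\tilde\theta_1.$$

The identity $Q(h)=\tilde\theta^T\Gamma^{-1}\tilde\theta$ defines a gain $\Gamma=\mathrm{diag}\{\Gamma_1,\gamma_2\}$, with

$$\gamma_2=1/Q(a),\qquad|\tilde\theta_2|\le\sqrt{\gamma_2}\,\|h\|. \tag{4.1}$$

**Error model**. For $v\in C^{2n}$, put $y=P(D)v$ and $\langle h_1,h_2\rangle=(h_1h_2)(D)v$. Time-varying coefficients are not differentiated in this notation. Define the linear map

$$Z(t)h=\big[\langle h,1\rangle,\langle h,s\rangle,\dots,\langle h,s^{n-1}\rangle\big]^T.$$

If $v,\dots,v^{(2n-1)}$ vanish at the initial time, then

$$\epsilon=Zh,\qquad\nu=\langle P,P\rangle,\qquad\theta^T\omega=\langle P+h,P\rangle. \tag{4.2}$$

**Lemma 4.1.** *For each even $n\ge4$, there are $P$ and $Q$ with $Q(a)>1$, a number $\sigma>0$, and smooth $v(t)$, $h^0(t)$, such that $e^{-\sigma t}v$ and $h^0$ are $2\pi$-periodic and, for all $t$,*

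$$x\ne0,\qquad\mathrm{rank}\,Z=n,\qquad Zh^0=0,\qquad\|h^0\|=1,\qquad\langle P+h^0,P\rangle=0.$$

**Proof**: Write $\mathrm i=\sqrt{-1}$ and let $j,k\in\{\pm1,\dots,\pm n/2\}$. All vectors with these indices are conjugate symmetric: $z_{-j}=\overline{z_j}$. They form a real space of dimension $n$. For a small $\beta>0$, choose

$$\lambda_j=\mathrm i(j-\beta/j)-\beta^2,\qquad\sigma=\beta^2,\qquad P=\prod_j(s-\lambda_j),\qquad P_j=\frac P{s-\lambda_j}.$$

*Step 1: coordinates.* The polynomials $PP_j$ and $P_j^2$ form a basis in degrees below $2n$, by partial fractions. We may therefore replace $v,\dots,v^{(2n-1)}$ by

$$z_j=e^{-\sigma t}\langle P,P_j\rangle,\qquad\eta_j=\beta e^{-\sigma t}\langle P_j,P_j\rangle.$$

With $\hat\nu=e^{-\sigma t}\nu$, the equation $P^2(D)v=\nu$ is equivalent to

$$\dot z_j=(\lambda_j-\sigma)z_j+\hat\nu,\qquad\dot\eta_j=(\lambda_j-\sigma)\eta_j+\beta z_j. \tag{4.3}$$

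For $j\ne k$ we have $P_jP_k=P(P_j-P_k)/(\lambda_j-\lambda_k)$. The matrix $G_{jk}=\beta e^{-\sigma t}\langle P_j,P_k\rangle$ thus has entries

$$G_{jj}=\eta_j,\qquad G_{jk}=\beta\,\frac{z_j-z_k}{\lambda_j-\lambda_k}.$$

When $G$ is invertible, $Z$ has rank $n$, and its kernel is spanned by the real monic polynomial

$$H=P-\beta\sum_j\mu_jP_j,\qquad\mu=G^{-1}z.$$

*Step 2: choice of $Q$.* For a scalar $\kappa$ and a vector $\ell$, let

$$q(\mu)=\sum_j|\mu_j|^2+2\kappa\big(1+(\mathrm{Im}\,\mu_1)^2-|\mu_1|^2-|\mu_2|^2\big)+\sum_j\ell_j(\mu_j-\mathrm i/j).$$

Let $\hat q$ be the real quadratic form with $\hat q(1,\mu)=q(\mu)$. It is positive definite for each $\kappa\in(0,1)$ and all sufficiently small $\ell$. For arbitrary $\tau\in R$ and $\mu$, define

$$Q\Big(\tau P-\beta\sum_j\mu_jP_j\Big)=\tau^2+2\beta\hat q(\tau,\mu).$$

Then $Q$ is positive definite and exceeds $1$ on monic polynomials of degree $n$.

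Put $h^0=-H/\sqrt{1+2\beta q(\mu)}$, so that $\|h^0\|=1$ and $Zh^0=0$. Since $\langle H,P\rangle=e^{\sigma t}(\hat\nu-\beta\sum_j\mu_jz_j)$, the condition $\langle P+h^0,P\rangle=0$ is equivalent to

$$\hat\nu=-\frac{1+\sqrt{1+2\beta q(\mu)}}{2q(\mu)}\sum_j\mu_jz_j. \tag{4.4}$$

It remains to find a $2\pi$-periodic solution of (4.3)–(4.4) with $G$ invertible and $z\neq0$. This system extends smoothly to $\beta=0$ wherever $G$ is invertible and $q>0$.

*Step 3: a solution for $\beta=0$ and $\ell=0$.* Take

$$\eta_j=e^{\mathrm ijt},\qquad z_j=\frac{\mathrm i}j(1+e^{\mathrm ijt}),\qquad\mu_j=\frac{\mathrm i}j(1+e^{-\mathrm ijt}). \tag{4.5}$$

Here $\mathrm{Im}\,\mu_1=1+\cos t$, $|\mu_1|^2=2+2\cos t$ and $|\mu_2|^2=\cos^2t$. The term in $\kappa$ therefore vanishes, and

$$q=\sum_j|\mu_j|^2\ge2+2(1+\cos t)^2>0.$$

Also $\mu_jz_j=-|\mu_j|^2$, so (4.4) gives $\hat\nu=1$. Hence (4.5) solves the system for every $\kappa$.

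*Step 4: continuation to $\beta>0$.* Fix $\eta_j(0)=1$. We have

$$\dot\eta_j/\eta_j=\mathrm ij+\beta(z_j/\eta_j-\mathrm i/j-2\beta).$$

A solution near (4.5) is therefore periodic if, for all $j$,

$$z_j(2\pi)-z_j(0)=0,\qquad\int_0^{2\pi}(z_j/\eta_j-\mathrm i/j-2\beta)\,dt=0. \tag{4.6}$$

These are $2n$ smooth real equations in the $2n$ real unknowns $(z(0),\ell)$, and (4.5) satisfies them. We show that their Jacobian is invertible at $\beta=\kappa=0$.

At these values $\eta_j=e^{\mathrm ijt}$, regardless of the unknowns. For $\ell=0$,

$$\hat\nu=-\frac{\sum_jz_j^2e^{-\mathrm ijt}}{\sum_j|z_j|^2}\le1,$$

with equality along (4.5). Thus $\partial\hat\nu/\partial z=0$ there, and the variational equation is

$$\delta\dot z_j=\mathrm ij\,\delta z_j-\frac\phi q,\qquad\phi(t)=\sum_k\frac{\mathrm i}k\,\delta\ell_k\,e^{-\mathrm ikt}\in R.$$

Suppose that the variation of (4.6) is zero. The first equations give $\int_0^{2\pi}e^{-\mathrm ijt}\phi/q\,dt=0$ for all $j$. Hence $\int_0^{2\pi}\phi^2/q\,dt=0$, so $\delta\ell=0$. The second equations then give $2\pi\,\delta z_j(0)=0$. The Jacobian is thus invertible.

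It remains invertible for some small $\kappa\in(0,1)$, which we now fix. The implicit function theorem solves (4.6) for all small $\beta>0$, with $\ell\to0$ and the solution tending to (4.5) as $\beta\to0$. For small $\beta$, therefore, $\hat q$ is positive definite, $G$ is invertible and $z\ne0$. Finally, $P_j(D)y=e^{\sigma t}z_j$ shows that $x\neq0$. $\nabla$

### 4.2 Instability Analysis

We next show that the adaptive law can be made to follow this motion from rest.

**Proof of Theorem 4.1**: Use Lemma 4.1. It gives $\gamma_2<1$, and we set $\theta_2^a=(1-\sqrt{\gamma_2})/2$. For convenience, let the initial time be $-1$.

*Start from rest.* Keep $v$ on $[0,\infty)$. On $[-1,0]$, replace it by a polynomial whose derivatives of orders $0,\dots,2n$ vanish at $-1$ and match those of $v$ at $0$.

On this interval $Z$ is a polynomial matrix of rank $n$ except at finitely many times. Its signed maximal minors, divided by their greatest common divisor, form a nowhere zero kernel vector. Normalize it, with the sign that matches $h^0(0)$. This extends $h^0$ to a Lipschitz unit vector on $[-1,\infty)$ with $Zh^0=0$.

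*The estimator.* With gain $\gamma\Gamma$ and inactive projection, (2.5) is the linear equation

$$\dot h=-\gamma Z^*Zh/m^2, \tag{4.7}$$

where $Z^*$ is the adjoint with respect to $Q$. By (4.2), any solution with $\theta_2>\theta_2^a$ is a closed-loop solution for the input $r=\langle P+h,P\rangle$.

Take $h(-1)=h^0(-1)$, and write $h=\alpha h^0+h_\perp$ with $(h^0,h_\perp)=0$. From (4.7) and $Zh^0=0$,

$$\|h\|\le1,\qquad\int_{-1}^\infty\frac{|Zh_\perp|^2}{m^2}dt\le\frac1{2\gamma},\qquad\dot\alpha=(\dot h^0,h_\perp). \tag{4.8}$$

The functions $Z$ and $m$ do not depend on $\gamma$, and $Z$ has rank $n$ a.e. Hence, on bounded intervals, $h_\perp\to0$ in measure and in $L^1$ as $\gamma\to\infty$. It follows that $\alpha\to1$ uniformly on such intervals. Since $\|h_\perp\|^2\le1-\alpha^2$, also $h\to h^0$ uniformly there.

*Part (ii).* The projection is inactive by (4.1). The input $r$ converges on bounded intervals, uniformly, to $r^0=\langle P+h^0,P\rangle$. This function is continuous and vanishes for $t\ge0$.

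Choose $T_\gamma\to\infty$ slowly enough that $\sup_{[-1,T_\gamma]}|r-r^0|\to0$. Let $r_\gamma$ equal $r$ up to $T_\gamma$ and zero afterwards. Then $r_\gamma\to r^0$ uniformly and $x_m$ is uniformly bounded, while $|x(T_\gamma)|\ge ce^{\sigma T_\gamma}$ for some $c>0$.

*Part (i).* Now $m=1$. By periodicity, $|Zh_\perp|\ge c_1e^{\sigma t}\|h_\perp\|$ for $t\ge0$, with $c_1>0$. The Schwarz inequality and (4.8) give $\int_0^\infty\|h_\perp\|\,dt=O(\gamma^{-1/2})$. Thus $\alpha(t)$ has a limit $\alpha_\infty$, and $\alpha_\infty\to1$ as $\gamma\to\infty$.

With $c_2=\sup\|\dot h^0\|$, we also have

$$\frac12\frac d{dt}\|h_\perp\|^2\le-\gamma c_1^2e^{2\sigma t}\|h_\perp\|^2+c_2\|h_\perp\|,\qquad t\ge0.$$

If $\gamma c_1^2\ge4\sigma$, then $e^{2\sigma t}\|h_\perp\|$ decreases whenever it exceeds $2c_2/(\gamma c_1^2)$. So $h_\perp=O(e^{-2\sigma t})$, and by (4.8), $\alpha-\alpha_\infty=O(e^{-2\sigma t})$.

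Fix a large $\gamma$ and replace $h$ by $h/\alpha_\infty$, which also solves (4.7). Since $\alpha_\infty$ is close to $1$, (4.1) keeps the projection inactive. We now have $h-h^0=O(e^{-2\sigma t})$. For $t\ge0$, therefore,

$$r=\langle h-h^0,P\rangle=O(e^{-\sigma t}),\qquad|x(t)|\ge ce^{\sigma t}.$$

Finally, replacing $v$ by $\sqrt\gamma\,v$ produces the same $h$ with the gain $\Gamma$, and multiplies $x$ and $r$ by $\sqrt\gamma$. $\nabla$

**Remark 4.1.** Along the divergent solution, $\theta$ is bounded and the $n$ errors decay exponentially. The $n+1$ parameters keep moving near the one direction that these errors do not see. In particular, the dimension $p$ in Definition 3.1(a) cannot be raised to $p+1$ in Theorem 3.2. $\square$

## 5 Designs for Multi-Input and Output Feedback Systems

Theorem 3.2 needs neither a single input nor a measured state. We give two applications.

### 5.1 Multi-Input State Tracking

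Consider $\dot x=Ax+Bu$ and $\dot x_m=A_mx_m+B_mr$, with $u,r\in R^M$ and $A_m$ stable.

**Assumption (A1M)**: $B_m$ has full column rank, $A+BK_1^{*T}=A_m$, and $BK_2^*=B_m$ with $K_2^*$ diagonal. Each diagonal entry of $K_2^{*-1}$ satisfies (A2).

The plant is $\dot x=A_mx+B_m\nu$, where $\nu_l=\theta_l^{*T}\omega_l$ and $\omega_l=[-x^T,u_l]^T$. Take $\Lambda=(s+\lambda)\det(sI-A_m)$ and $w_i=s^i/\Lambda$, $i=0,\dots,n$. Since $w_i(s)(sI-A_m)$ is proper, $w_i(s)[\nu_l]$ can be computed from $x$. For each $l$, use $\theta_l^T\omega_l=r_l$ and the law (3.1), with

$$\zeta_{il}=w_i(s)[\omega_l],\qquad\epsilon_{il}=\theta_l^T\zeta_{il}-w_i(s)[\nu_l].$$

**Corollary 5.1.** *Under (A1M), all signals are bounded, $e\in L^2$ and $e(t)\to0$.*

**Proof**: Inequality (3.2) holds for each $l$. Each column of $\tilde\Theta$ has $n+1$ free entries, and $\Theta_2$ is diagonal with fixed signs. The estimates thus stay in an $(n+1)$-admissible set, and Theorem 3.2 gives boundedness. Every entry of $(sI-A_m)^{-1}B_m$ is a linear combination of the $w_i$, so (3.8) gives tracking as before. $\nabla$

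### 5.2 Output Feedback Tracking

**Assumption (A1O)**: The plant is single-input single-output, minimal and minimum phase. Its order $n$ and relative degree $n^*\ge1$ are known, and its high frequency gain $\theta_2^*$ satisfies (A2).

Let $y_m=R_m^{-1}(s)[r]$, with $R_m$ monic and stable of degree $n^*$. Let $CX\in R^{2n-1}$ consist of the output $y$ and the states of the two standard controller filters driven by $u$ and $y$.

We use the model matching result [7, Section 6.3]. It states that, for some $\theta_1^*$, the feedback $u=(\theta_1^{*T}CX+\nu)/\theta_2^*$ makes the plant and these filters a stable system, with transfer function $1/R_m$ from $\nu$ to $y$. This is the form (3.3).

Choose a monic stable $\Lambda_0$ of degree $2n-1$, and let $\Lambda=R_m\Lambda_0$. Use $\theta^T\omega=r$ and the law (2.5) with $m=1$ and

$$\zeta_i=\frac{s^i}{\Lambda(s)}[\omega],\qquad\epsilon_i=\theta^T\zeta_i-\frac{s^i}{\Lambda_0(s)}[y],\qquad i\in I=\{0,\dots,2n-1\}.$$

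All these filters are proper.

**Corollary 5.2.** *Under (A1O), for every adaptation gain and initial plant state, all signals are bounded and $y-y_m\to0$. If the plant and filters start at rest, $\theta(0)$ is fixed and $\Gamma=\gamma\Gamma_0$, then $u$ is bounded uniformly in $\gamma\ge1$. If also $r$ is uniformly continuous, then $\sup_t|y-y_m|\to0$ as $\gamma\to\infty$.*

**Proof**: We have $\epsilon_i=\tilde\theta^T\zeta_i+d_i$, where $d_i$ is a decaying free response that vanishes for a start at rest. Hence (3.2) holds, and Theorem 3.2 applies with $p=2n\le\deg\Lambda$.

Up to a decaying term, $y-y_m=-R_m^{-1}(s)[\tilde\theta^T\omega]$. The filter $1/R_m=\Lambda_0/\Lambda$ is a linear combination of the $s^i/\Lambda$, $i\in I$. The proof of Theorem 3.1(i)–(ii) now applies. $\nabla$

Thus the unnormalized gradient law and unmodified certainty equivalence control sought in [10] are attainable at every relative degree, when $2n$ errors are used in place of one. No nonlinear damping or parameter derivatives, as used in [5] and [12], are required.

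## 6 Concluding Remarks

We have shown that, for the continuous-time systems considered, a sufficient number of filtered estimation errors can take over the role of slow adaptation. As many errors as unknown parameters suffice, and one fewer can fail. The state tracking schemes of [16] meet this count when the input gain is known, and miss it by one when it is not.

The constants in Theorem 3.2 come from a compactness argument, so no rate is obtained in Theorem 3.1(ii). The instability result covers the indirect scheme at even orders $n\ge4$. The other orders, the unnormalized direct scheme with $n$ errors, and the effect of disturbances are not settled here.
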